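\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\operatorname{E}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Lik}{\mathcal{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Likelihood distortion and posterior covariance:\\ a proof by centring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian local robustness studies how posterior quantities react to small changes in the model. Di Noia, Ruggeri and Mira expressed the sensitivity of a posterior expectation w.r.t.\ a distortion of the likelihood as a posterior covariance. The usual proofs of such formulae differentiate two integrals and need the marginal likelihood to be differentiable. We give a proof consisting of one exact identity and one passage to the limit, in which the marginal likelihood is never differentiated. It also covers distortion of the prior and double distortion. The original statement omits a domination condition that its proof relies on, and we show by example that it is false when read literally. Our proof needs less than this omitted condition. We also determine exactly when the formula holds under the literal hypotheses, and we show that power distortions need no domination hypothesis.
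\end{abstract}

\section{Introduction}
\label{sec:intro}
\subsection{Background and contributions}
A local robustness analysis embeds a Bayesian model in a family of perturbed models and differentiates a posterior summary along that family. For posterior expectations the derivative is typically a covariance, which can be estimated from draws of the unperturbed posterior. Versions of this fact appear in \citet{diaconis1986}, \citet{basu1996}, \citet{gustafson1996}, \citet{perez2006} and \citet{giordano2018}. Distortion functions were used to perturb the prior by \citet{arias2016}, and \citet{dinoia2025} applied them to the likelihood. The main result of the latter paper, its Theorem~1, is the corresponding covariance formula, on which its sensitivity measures and its asymptotic analysis are built. All our references to that paper are to the arXiv version.

We know of two established ways to prove a formula of this kind, and both are already short. The first writes the posterior expectation as a ratio, differentiates numerator and denominator under the integral sign, and recombines them by the quotient rule. This is the route of \citet{dinoia2025} and, more recently, of \citet[Section~2.2]{ohkubo2026}. The second differentiates the normalised density under the integral sign, and then does so again to show that the score has mean zero \citep[Appendix~A]{giordano2016}. Each route interchanges derivative and integral twice, and each requires the evidence (marginal likelihood) to be differentiable.

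Our main contribution is a proof without the second interchange. We centre the function of interest before taking any limit. The numerator of the ratio then vanishes at the undistorted model, so the denominator only has to be continuous, and the covariance appears directly as the limit of a single integral. Example~\ref{ex:nondiff} shows that the step is really eliminated, since the proof applies there although the evidence has no finite derivative.

The algebra behind this proof is not new. The exact identity we use is the selection term of the equation of \citet{price1970}; see \citet{frank2018} for its Bayesian reading. The closest earlier work is \citet[Appendix~A]{giordano2016}, where the identity is derived for the replacement of one prior by another, and is compared with a derivative obtained separately. Centring a ratio of integrals is also the idea of the linearisation method of \citet{lavine1991}, and it is familiar from Fr\'echet derivatives of posterior expectations \citep{ruggeri1993}. Here we use the identity to prove the distortion formula and to identify the hypotheses it needs.

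These hypotheses require some care. Theorem~1 of \citet{dinoia2025} assumes domination only for the numerator, whereas its proof applies the Dominated Convergence Theorem to the denominator as well. We prove the theorem with domination understood for both integrals, and in fact under a weaker condition (Theorem~\ref{thm:main}). With domination for the numerator alone the statement is false (Example~\ref{ex:counter}). For that reading we give a necessary and sufficient condition (Theorem~\ref{thm:exact}), so that every case in which the original statement is true is covered.

\subsection{Notation and setting}
Let $\Pi$ be the prior distribution of a parameter $\vartheta$ with values in $\Theta\subseteq\mathbb{R}^k$, and let $F_\vartheta$ be its distribution function. Given $\vartheta=\theta$, the observations are independent with density $f_X(\cdot|\theta)$, distribution function $F_X(\cdot|\theta)$ and $S_X=1-F_X$. The sample $x_1,\dots,x_n$ is fixed, and $\Pi^n$ denotes the posterior distribution. The quantity of interest is a $\Pi^n$-integrable function $g:\Theta\to\mathbb{R}^s$, and $|\cdot|$ is the Euclidean norm. For a real function $T$ on $\Theta$ we set
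\[
\cov_{\Pi^n}[g,T]:=\E_{\Pi^n}\big[(g-\E_{\Pi^n}[g])\,T\big]
\]
whenever the integrand is integrable. If $T$ is also integrable, this equals $\E_{\Pi^n}[gT]-\E_{\Pi^n}[g]\E_{\Pi^n}[T]$. The only results from integration theory that we invoke are the Dominated Convergence Theorem and, outside the main proof, Fatou's Lemma.

\subsection{Organisation of the paper}
Section~\ref{sec:dist} contains the covariance formula, the analysis of its hypotheses and the extension to the prior. Section~\ref{sec:classes} treats power and censoring distortions, and Section~\ref{sec:conc} gives some closing comments. Proofs are collected in Appendix~\ref{sec:proofs}.

\section{The distortion method and the covariance formula}
\label{sec:dist}
We work in the framework of \citet{dinoia2025}. A distortion function is a differentiable non-decreasing map of $[0,1]$ into itself that fixes $0$ and $1$. Let $(h_\alpha)$ be a family of such maps, with $h_{\alpha_0}$ the identity. Replacing $F_X$ by $h_{\alpha_0+t}\circ F_X$ gives the distorted likelihood, evidence and posterior expectation
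\[
\Lik_t(\theta)=\prod_{i=1}^n f_X(x_i|\theta)\,h'_{\alpha_0+t}(F_X(x_i|\theta)),\qquad
Z_t=\int_\Theta \Lik_t\,d\Pi,\qquad
m_t=\frac{1}{Z_t}\int_\Theta g\,\Lik_t\,d\Pi .
\]
In particular, $d\Pi^n=Z_0^{-1}\Lik_0\,d\Pi$ and $m_0=\E_{\Pi^n}[g]$. As the next definition presupposes, $m_t$ is taken to be well defined for small $t$, i.e.\ $0<Z_t<\infty$ and $g\Lik_t\in L^1(\Pi)$.

\begin{definition}
The local sensitivity is $\delta_n^{h_\alpha}:=\lim_{t\to0}(m_t-m_0)/t$.
\end{definition}

If the family is defined on one side of $\alpha_0$ only, all limits, derivatives and bounds in $t$ refer to that side. The smoothness assumption is the original one.

\begin{assumption}
\label{assump:distortion}
For $\Pi$-almost every $\theta$ and each $i$, the map $\alpha\mapsto\log h'_\alpha(F_X(x_i|\theta))$ is differentiable at $\alpha_0$.
\end{assumption}

Under this assumption we write
\[
T(\theta):=\sum_{i=1}^n\frac{\partial}{\partial\alpha}\log h'_\alpha(F_X(x_i|\theta))\Big|_{\alpha=\alpha_0}.
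\]

\begin{definition}
A measurable function $\varphi$ on $\Theta$ is dominated if there are $t_0>0$ and $G_\varphi\in L^1(\Pi)$ such that, for $0<|t|\le t_0$,
\[
\Big|\varphi\,\frac{\Lik_t-\Lik_0}{t}\Big|\le G_\varphi\qquad\Pi\text{-almost surely}.
\]
\end{definition}

In this language, the statement of Theorem~1 of \citet{dinoia2025} asks that $g$ be dominated, and its proof treats the constant function $1$ as dominated too. This is case (i) below.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{assump:distortion} hold, and suppose that
\begin{itemize}
\item[(i)] $g$ and $1$ are dominated, or, more generally,
\item[(ii)] $g-m_0$ is dominated and $Z_t\to Z_0$ as $t\to0$.
\end{itemize}
Then the local sensitivity exists and
\begin{align}
\label{eq:cov}
\delta_n^{h_\alpha}=\cov_{\Pi^n}\Big[g(\vartheta),\sum_{i=1}^n\frac{\partial}{\partial\alpha}\log h'_\alpha(F_X(x_i|\vartheta))\Big|_{\alpha=\alpha_0}\Big].
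\end{align}
\end{theorem}

The proof consists in letting $t\to0$ in the identity
\[
\frac{m_t-m_0}{t}=\frac1{Z_t}\int_\Theta(g-m_0)\,\frac{\Lik_t-\Lik_0}{t}\,d\Pi .
\]
Condition (i) is the original domination condition applied to the vector $(g,1)$. It follows from domination of $g$ when $|g|$ is bounded away from zero. In general, however, domination of $g$ is not enough, even for the posterior mean of a bounded parameter.

\begin{example}
\label{ex:counter}
Let $\vartheta\sim\mathrm{Uniform}(0,1)$ and $X|\theta\sim\mathrm{Uniform}(-\theta,1-\theta)$. Take $n=1$, $x_1=0$ and $g(\theta)=\theta$. Then $f_X(0|\theta)=1$ and $F_X(0|\theta)=\theta$, so the distorted posterior has density $h'_\alpha$ on $(0,1)$. Let $\alpha_0=0$, $h_0(y)=y$ and
\[
h_\alpha(y)=(1-\alpha)y+\alpha\Big[1-\Big(1-\frac{y}{2|\alpha|}\Big)_+^2\Big],\qquad 0<|\alpha|\le\tfrac12,
\]
where $u_+=\max\{u,0\}$. For $\pm\alpha>1/2$ put $h_\alpha=h_{\pm1/2}$. These are distortion functions, since they fix $0$ and $1$ and, for $0<|\alpha|\le1/2$,
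\[
h'_\alpha(y)=1-\alpha+\sgn(\alpha)\Big(1-\frac{y}{2|\alpha|}\Big)_+>0 .
\]
For every $\theta\in(0,1)$ we have $h'_\alpha(\theta)=1-\alpha$ once $|\alpha|\le\theta/2$. Hence Assumption~\ref{assump:distortion} holds with $T\equiv-1$, and the covariance in \eqref{eq:cov} is $0$. The function $g$ is dominated, because with $u=\theta/|\alpha|$
\[
\Big|\theta\,\frac{h'_\alpha(\theta)-1}{\alpha}\Big|\le\theta+u\Big(1-\frac u2\Big)_+\le\frac32 .
\]
On the other hand,
\[
m_\alpha=\int_0^1\theta\,h'_\alpha(\theta)\,d\theta=\frac{1-\alpha}{2}+\frac23\,\alpha|\alpha| ,
\]
so $\delta_n^{h_\alpha}=-1/2$ and \eqref{eq:cov} fails. The distortion moves a mass of order $\alpha$ into or out of an interval that shrinks to the origin. The pointwise derivative $T$ does not detect this mass, and domination of $g$ does not exclude it because $g$ is small there.
\end{example}

The next result settles what happens under the hypotheses exactly as they were originally stated. Integrability of $T$ is needed for the covariance to be defined in the form $\E_{\Pi^n}[gT]-\E_{\Pi^n}[g]\E_{\Pi^n}[T]$ used there.

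\begin{theorem}
\label{thm:exact}
Let Assumption~\ref{assump:distortion} hold, let $g$ be dominated and let $T\in L^1(\Pi^n)$.
\begin{itemize}
\item[(a)] If $m_0\ne0$, then \eqref{eq:cov} holds if and only if $(Z_t-Z_0)/t\to Z_0\E_{\Pi^n}[T]$.
\item[(b)] If $m_0=0$, then \eqref{eq:cov} holds if and only if $Z_t\to Z_0$ or $\cov_{\Pi^n}[g,T]=0$.
\end{itemize}
\end{theorem}

We now turn to the distorted prior $h'_\alpha(F_\vartheta)\,d\Pi$, which is the subject of Theorems~2 and~3 of \citet{dinoia2025}. No further argument is required, since its weight can be absorbed into $\Lik_t$.

\begin{corollary}
\label{cor:prior}
Suppose that $U(\theta):=\frac{\partial}{\partial\alpha}\log h'_\alpha(F_\vartheta(\theta))|_{\alpha=\alpha_0}$ exists $\Pi$-almost surely.
\begin{itemize}
\item[(a)] If only the prior is distorted, and (i) or (ii) holds with $\Lik_0\,h'_{\alpha_0+t}(F_\vartheta)$ in place of $\Lik_t$, then $\delta_n^{h_\alpha}=\cov_{\Pi^n}[g,U]$.
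\item[(b)] If prior and likelihood are both distorted, Assumption~\ref{assump:distortion} holds, and (i) or (ii) holds with $\Lik_t\,h'_{\alpha_0+t}(F_\vartheta)$ in place of $\Lik_t$, then $\delta_n^{h_\alpha}=\cov_{\Pi^n}[g,U+T]$.
\end{itemize}
\end{corollary}

\begin{remark}
The sampling model enters the proof of Theorem~\ref{thm:main} only through the almost sure limit $(\Lik_t-\Lik_0)/t\to T\Lik_0$. The proof therefore applies to dependent or discrete observations, and to distortions that depend on $\theta$, such as the skewing distortion. In each case $T$ is the logarithmic derivative of the distorted likelihood.
\end{remark}

\section{Local sensitivity for specific distortions}
\label{sec:classes}
\subsection{Local sensitivity under power distortion}
For power distortions, condition (ii) holds as soon as the covariance is defined. Thus Propositions~1 and~2 of \citet{dinoia2025} are unaffected by Example~\ref{ex:counter}, and their domination hypothesis can be dropped.

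\begin{proposition}
\label{prop:power}
For $\alpha\ge\alpha_0=1$, let either
\[
h_\alpha(y)=y^\alpha,\quad V(\theta)=\sum_{i=1}^n\log F_X(x_i|\theta),
\]
or
\[
h_\alpha(y)=1-(1-y)^\alpha,\quad V(\theta)=\sum_{i=1}^n\log S_X(x_i|\theta).
\]
If $V$ is finite $\Pi$-almost surely and $(g-m_0)V\in L^1(\Pi^n)$, then $\delta_n^{h_\alpha}=\cov_{\Pi^n}[g,V]$.
\end{proposition}

This includes situations that cannot be handled by differentiating the evidence.

\begin{example}
\label{ex:nondiff}
Keep the sampling model and the observation of Example~\ref{ex:counter}. Take $h_\alpha(y)=y^\alpha$ and the prior with $F_\vartheta(\theta)=1/(1-\log\theta)$ on $(0,1)$. Then $\Pi^n=\Pi$, $V(\theta)=\log\theta$ and $\E_\Pi[|V|]=\int_0^\infty(1+u)^{-1}du=\infty$. Since $Z_t=(1+t)\E_\Pi[\vartheta^t]$, Fatou's Lemma gives
\[
\frac{Z_t-Z_0}{t}=\E_\Pi[\vartheta^t]-\E_\Pi\Big[\frac{1-\vartheta^t}{t}\Big]\to-\infty\qquad\text{as }t\downarrow0 .
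\]
Nevertheless, for every bounded $g$ with mean zero that vanishes near the origin, Proposition~\ref{prop:power} gives the finite value $\delta_n^{h_\alpha}=\E_\Pi[g(\vartheta)\log\vartheta]$.
\end{example}

\subsection{Local sensitivity under censoring distortion}
The mechanism of Example~\ref{ex:counter} also occurs for the censoring family $h_\alpha(y)=(y-\alpha)_+/(1-\alpha)$, $0\le\alpha<1$, whose members are differentiable except at $y=\alpha$. Proposition~4 of \citet{dinoia2025} assigns it zero sensitivity, on the ground that $T$ is constant. In the model of Example~\ref{ex:counter} we do have $T\equiv1$, and $g(\theta)=\theta$ is dominated with $G_g=2$ and $t_0=1/2$. However, the distorted posterior is uniform on $(\alpha,1)$, so $m_\alpha=(1+\alpha)/2$ and $\delta_n^{h_\alpha}=1/2$. Censoring can therefore have a first-order effect that the covariance misses. This agrees with Theorem~\ref{thm:exact}(a), since here $Z_t\equiv1$ while $\E_{\Pi^n}[T]=1$.

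\section{Discussion}
\label{sec:conc}
The covariance formula is the limit of an identity that holds for every finite distortion. Starting from that identity removes the derivative of the evidence, the second interchange of limit and integral, and the quotient rule. It also shows that the natural function to dominate is $g-m_0$. Like both sides of \eqref{eq:cov}, this condition is unchanged when a constant is added to $g$, whereas domination of $g$ is not. Our results concern a fixed sample, and we have not re-examined the large-sample theorems of \citet{dinoia2025}. A natural further question is to describe in general the boundary term that must be added to \eqref{eq:cov} for distortions of censoring type.

\appendix
\section{Proofs}
\label{sec:proofs}
All limits are taken as $t\to0$, and the convergence theorems are applied along an arbitrary sequence of such $t$.

\subsection*{Proofs for Section~\ref{sec:dist}}
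\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition (i) implies (ii), since $g-m_0$ is then dominated with bound $G_g+|m_0|G_1$, and $|Z_t-Z_0|\le|t|\int_\Theta G_1\,d\Pi$.

Assume (ii). As $h'_{\alpha_0}\equiv1$, Assumption~\ref{assump:distortion} and the chain rule give $(\Lik_t-\Lik_0)/t\to T\Lik_0$ $\Pi$-almost surely. By definition, $\int_\Theta(g-m_0)\Lik_t\,d\Pi=Z_t(m_t-m_0)$, which is zero at $t=0$. Hence
\[
\frac{m_t-m_0}{t}
=\frac1{Z_t}\int_\Theta(g-m_0)\,\frac{\Lik_t-\Lik_0}{t}\,d\Pi
\;\longrightarrow\;
\frac1{Z_0}\int_\Theta(g-m_0)\,T\Lik_0\,d\Pi=\cov_{\Pi^n}[g,T]
\]
by the Dominated Convergence Theorem, which also shows that the last integral exists.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Since $g$ is dominated, the Dominated Convergence Theorem shows that $gT\in L^1(\Pi^n)$ and
\begin{align}
\label{eq:numerator}
\frac{Z_tm_t-Z_0m_0}{t}=\int_\Theta g\,\frac{\Lik_t-\Lik_0}{t}\,d\Pi\to Z_0\E_{\Pi^n}[gT].
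\end{align}
Put $C=\cov_{\Pi^n}[g,T]$ and $\rho_t=(Z_t-Z_0)/t-Z_0\E_{\Pi^n}[T]$. Subtracting $m_0(Z_t-Z_0)/t$ in \eqref{eq:numerator} gives
\begin{align}
\label{eq:defect}
Z_t\,\frac{m_t-m_0}{t}=Z_0C-m_0\rho_t+o(1).
\end{align}

(a) If $\rho_t\to0$, then $Z_t\to Z_0$, and \eqref{eq:defect} gives \eqref{eq:cov}. Conversely, \eqref{eq:cov} implies $m_t\to m_0$, while \eqref{eq:numerator} implies $Z_tm_t\to Z_0m_0$. Looking at a non-zero coordinate of $m_0$, we get $Z_t\to Z_0$. The left-hand side of \eqref{eq:defect} then tends to $Z_0C$, so $\rho_t\to0$.

(b) Now \eqref{eq:defect} reads $Z_t\,m_t/t\to Z_0C$. If $Z_t\to Z_0$, then \eqref{eq:cov} follows. If $C=0$, it follows as well, because $\liminf Z_t\ge Z_0>0$ by Fatou's Lemma. Conversely, if $m_t/t\to C\neq0$, a non-zero coordinate of $C$ shows that $Z_t\to Z_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prior}]
In each case the function replacing $\Lik_t$ is an unnormalised density of the distorted posterior w.r.t.\ $\Pi$. At $t=0$ it equals $\Lik_0$, and its derivative is almost surely $U\Lik_0$ in case (a) and $(U+T)\Lik_0$ in case (b). The proof of Theorem~\ref{thm:main} therefore applies with $U$ or $U+T$ in place of $T$.
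\end{proof}

\subsection*{Proofs for Section~\ref{sec:classes}}
\begin{proof}[Proof of Proposition~\ref{prop:power}]
Assumption~\ref{assump:distortion} holds with $T=n+V$, and $\Lik_t=(1+t)^ne^{tV}\Lik_0$ with $V\le0$. For $0<t\le1$ we have $(1+t)^n-1\le2^nt$ and $1-e^{tV}\le t|V|$. Thus
\[
|\Lik_t-\Lik_0|\le\big[\big((1+t)^n-1\big)e^{tV}+1-e^{tV}\big]\Lik_0\le t\,(2^n+|V|)\,\Lik_0 ,
\]
and $g-m_0$ is dominated with bound $|g-m_0|(2^n+|V|)\Lik_0\in L^1(\Pi)$. Moreover, $0\le\Lik_t\le2^n\Lik_0$, so $Z_t\to Z_0$ by dominated convergence. Theorem~\ref{thm:main}(ii) gives $\delta_n^{h_\alpha}=\cov_{\Pi^n}[g,n+V]=\cov_{\Pi^n}[g,V]$.
\end{proof}

\end{document}
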